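# The Preemption Complexity of Scheduling with and without Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-clairvoyant schedulers use preemption to keep long jobs from blocking short ones. The best known constant-competitive algorithms for total completion time preempt each job a number of times that is logarithmic in its size, or in its prediction error. We show that randomized algorithms need far fewer preemptions, and we determine the trade-off. Let $L$ be the logarithm of the largest factor by which a job is underestimated. For every non-integer $\rho>2$, a $\rho$-competitive single-machine algorithm needs $\Omega(n+L^{1/\lfloor\rho\rfloor})$ preemptions in total. We match this up to a factor $\log^3 n$ in the second term. If jobs may also be overestimated, the optimal exponent is $1/(\lfloor\rho\rfloor-1)$. Both exponents are also optimal for unrelated machines. In particular, a constant ratio is achievable with $O(1)$ preemptions per job on average exactly when the prediction error is at most $2^{\mathrm{poly}(n)}$.

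## 1 Introduction

Learning-augmented algorithms use possibly wrong predictions to get around worst-case lower bounds. One of their standard applications is *non-clairvoyant scheduling*, where the size of a job is revealed only when it completes [PSK18]. Most algorithms in this area inherit from Round-Robin an unlimited use of preemption. Since preemptions are expensive, one would like to know how many of them a given performance guarantee requires.

The question goes back to Motwani, Phillips and Torng [MPT94]. They showed that $O(\log p_j)$ preemptions of each job $j$ suffice to be $(2+\varepsilon)$-competitive for total completion time. They also showed that a deterministic algorithm with $o(\log p_j)$ preemptions per job has ratio $\Omega(n)$. On this basis, Blue, Im and Lindermayr [BIL26] proposed the benchmark
$$D=\sum_j\bigl(1+\log_2(p_j/\hat p_j)\bigr)$$
for algorithms that receive underestimates $\hat p_j\le p_j$. With $O(D)$ preemptions, they obtained ratio $2+\varepsilon$ on a single machine and $14.48+\varepsilon$ on unrelated machines.

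We show that a randomized algorithm does not have to pay the logarithm for every job, or even once. It pays a root of the logarithm, and the competitive ratio determines which root.

### 1.1 Summary of our results

**Problem setup:** There are $n\ge2$ jobs, all available at time $0$. Job $j$ has an unknown size $p_j>0$ and a known prediction $\hat p_j>0$. The goal is to minimize $\sum_jC_j$. A *preemption* occurs whenever an unfinished job stops running on a machine, so migrations count. The prediction error, which our algorithms do not know, is
$$\eta=\max_j\max\{p_j/\hat p_j,\ \hat p_j/p_j\},\qquad L=1+\log_2\eta .$$
The classical model without predictions is the case $\hat p_j=1\le p_j$.

The adversary is oblivious. An algorithm is *$\rho$-competitive* if $\mathbb E[\mathsf{alg}]\le\rho\cdot\mathsf{opt}$ on every instance. All preemption bounds are on the expected total over all jobs. The notation $O_\varepsilon$ hides factors depending only on $\varepsilon$, and $H_n=\sum_{i\le n}1/i$.

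We first state the results for underestimates.

- **Single machine:** For every integer $c\ge2$, we give a $(1+\varepsilon)c$-competitive algorithm with $O_\varepsilon(n+cL^{1/c}\log^3n)$ preemptions (Theorem 2.1). Conversely, every ratio below $c+1$ requires $\Omega(n+L^{1/c})$ preemptions (Theorem A.2). For $c=2$, our bound is $O(D)$ on every instance, while $D$ can be as large as $nL$.
- **Unrelated machines:** The same ratios are achievable with $\mathrm{poly}(n)\cdot L^{1/c}$ preemptions, so the optimal exponent is unchanged. With $O_\varepsilon(n+cL^{1/c}\log^5n)$ preemptions, we obtain ratio $(1+\varepsilon)\max\{6,c+2\}$ (Theorem 3.2).
- **Bounds independent of the sizes:** Suppose there are no predictions and the number of preemptions must be bounded by a function of $n$. Then the optimal ratio on a single machine is exactly $H_n$. On two or more identical machines, ratio $6$ is achievable with fewer than $2n$ preemptions (Theorem B.1).

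**Handling overestimation.** The algorithms of [BIL26] keep their ratios under overestimation if they know a bound $g$ on the number of overestimated jobs. They then pay $O(g\log p_{\max})$ further preemptions. We need no such bound, and we show that allowing arbitrary predictions costs exactly one unit of competitive ratio (Theorems 2.8, 3.2 and A.3). The table gives the optimal dependence on $L$.

| Competitive ratio in | $(2,3)$ | $(3,4)$ | $(c,c+1)$ |
|---|---|---|---|
| Underestimates, or no predictions | $L^{1/2}$ | $L^{1/3}$ | $L^{1/c}$ |
| Arbitrary predictions | $L$ | $L^{1/2}$ | $L^{1/(c-1)}$ |

### 1.2 Our approaches and contributions

Like the SNAP algorithm of [BIL26], we follow a virtual Proportional Fairness (PF) schedule in epochs. However, we keep only a small random sample of jobs up to date. The remaining jobs catch up when the sample indicates that a constant fraction of them will finish. The catch-ups therefore cost $O(n)$ preemptions in total. Sampling was used by Im, Kumar, Montazer Qaem and Purohit [IKQP23] to estimate the median job size, in an algorithm with unrestricted preemption.

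Sampling alone still visits all $L$ size scales. To skip scales, we use *probes*, which run one random job far ahead of the others. If $k$ jobs are alive, a probe delays $k$ jobs, but it picks each job only with probability $1/k$. Hence a family of probes over disjoint ranges of sizes costs only about $\sum_jp_j$ in expectation, however long the probes are. A probe also certifies a lower bound on the largest size, which makes all much smaller scales negligible.

Round-Robin costs $2\,\mathsf{opt}-\sum_jp_j$, so ratio $c$ leaves room for $c-1$ families of probes. We arrange them as in multilevel jump search [Shn78], familiar from the egg-dropping puzzle. This gives the exponent $1/c$. The lower bound shows that every algorithm faces such a search, and that each additional level costs it a full unit of competitive ratio.

### 1.3 Further related work

**Unrestricted preemption.** On a single machine, ratio $2$ is optimal even with randomization [MPT94]. PF was analyzed in [IKM18, JLM26]. Jäger, Lindermayr and Zondervan [JLZ26] recently proved that it is $2$-competitive on unrelated machines, and we use their superadditivity theorem.

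**Costly preemption.** Edmonds et al. [ECBD03] count redistributions of processors among parallelizable jobs. In the kill-and-restart model [JSSW22] and the lossy model [JKSW26], an interruption destroys progress. We know of no earlier constant-competitive single-machine algorithm whose number of preemptions is sublogarithmic in the job sizes or the prediction error.

**Scheduling with predictions.** Trade-offs between consistency and robustness are studied in, for example, [PSK18, IKQP23, BP26]. These works do not limit preemption.

## 2 Single machine

Write $p^*=\max_jp_j$, $\Sigma=\sum_jp_j$ and $r(\theta)=|\{j:p_j>\theta\}|$. Then $p^*\le\Sigma\le\mathsf{opt}$. Since Shortest Job First is optimal,
$$\Sigma=\int_0^\infty r(\theta)\,d\theta,\qquad \mathsf{opt}=\int_0^\infty\frac{r(\theta)(r(\theta)+1)}2\,d\theta. \tag{1}$$

Until Section 2.4, we only assume that the algorithm knows a number $a$ with $a\le p^*\le\eta a$. If all predictions are underestimates, we can take $a=\max_j\hat p_j$.

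### 2.1 Algorithm: SCOUT

Fix an integer $c\ge1$ and a constant $\delta\in(0,1/10]$ with $1/\delta$ an integer. Define
$$\ell_t=a(1+\delta)^t\quad(t\in\mathbb Z),\qquad R=n^3/\delta,\qquad w=\lceil\log_{1+\delta}R\rceil .$$
Let $s$ be the least multiple of $1/\delta$ with $4e^{-\delta^2s/2}\le\delta/n^4$. Both $w$ and $s$ are $O_\delta(\log n)$.

To *raise* job $j$ to $v$ means to process it until it has received at least $\min\{v,p_j\}$ in total. This may require no processing. Afterwards, we know whether $p_j\le v$.

Every job has a *virtual progress* $v_j$, initially $0$. Job $j$ is *due* if $v_j\ge p_j$. The algorithm works in epochs and maintains a set $J$, initially all jobs. At the start of an epoch, it sets the rates $y_j=1/|J|$ for $j\in J$. It also draws a *sample* $S$, a list of $s$ independent uniform elements of $J$. A completed job stays in $J$ until it is explicitly deleted.

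There are two subroutines.

**Step$(t)$.** This simulates $\ell_t$ units of *virtual time*.

1. Increase $v_j$ by $y_j\ell_t$ for every $j\in J$.
2. Raise every job $j$ in $S$ to $v_j$.
3. If at least $\delta s$ entries of $S$ are due, *synchronize*: raise every $j\in J$ to $v_j$ and delete the due jobs from $J$. Then stop if $J$ is empty, and otherwise begin a new epoch.

**Probe$(b)$.** This advances a global pointer $x$ towards a target $b>x$.

1. Go through $J$ in uniformly random order, raising each job to $\ell_x$, until a job $j$ with $p_j>\ell_x$ is found. This job is the *scout*.
2. Raise the scout to $\ell_b$, and set $x\leftarrow\max\{t\le b:\ell_t\le p_j\}$.

SCOUT starts with $x=0$, a counter $u=1$, and *barriers* $b_0=\dots=b_{c-1}=-\infty$. It repeats the following *round*.

1. **Sweep.** In increasing order, perform Step$(t)$ for each $t\in[x-w,x+w]$ for which it has not yet been performed.
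2. **Choose a depth.** Let $d$ be the largest index in $\{0,\dots,c-1\}$ with $b_d\le x$. Set $b_d\leftarrow x+u^d$.
3. **Advance.** If $d=0$, set $x\leftarrow x+1$. Otherwise perform Probe$(b_d)$. The round *succeeds* if now $x=b_d$, and *fails* otherwise.
4. **Update the counter.** If the round succeeded and $d=c-1$, increase $u$ by one.

The pointer never decreases. Rounds of depth $0$ always succeed, so depth $0$ is always available.

**Theorem 2.1.** *Let $c\ge2$ and $\varepsilon\in(0,1)$. For a suitable $\delta=\Theta(\varepsilon)$, SCOUT is $(1+\varepsilon)c$-competitive on a single machine and performs $O_\varepsilon(n+cL^{1/c}\log^3n)$ preemptions.*

We begin with two lemmas. The only property of the rates that they use is $y_j\ge1/n$.

**Lemma 2.2.** *The following hold in every execution.*

1. *After a sweep, every $j\in J$ has $v_j\ge R\ell_x/n$, and some job of $J$ is not due. In particular, $\ell_x<np^*/R$ and a scout exists.*
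2. *At all times, $\ell_x\le p^*$.*
3. *If Step$(t)$ starts at virtual time $T$, then $\ell_t\le\delta T+p^*/R$.*
4. *The total virtual time is at most $2np^*$.*

*Proof.* Between steps, fewer than $\delta s$ entries of $S$ are due, so some job of $J$ is not due. After a sweep, Step$(x+w)$ has been performed. It added at least $\ell_{x+w}/n\ge R\ell_x/n$ to $v_j$ for each $j\in J$. This proves part 1.

Part 2 holds initially, and probes preserve it. Rounds of depth $0$ preserve it by part 1.

For part 3, note that the steps of the whole execution occur in increasing order of $t$. If $t=x-w$, then $\ell_t\le p^*/R$ by part 2. Otherwise the preceding step was Step$(t-1)$, which started at virtual time $T-\ell_{t-1}$. The claim follows by induction from $\ell_t=\ell_{t-1}+\delta\ell_{t-1}$.

Finally, when a step starts at virtual time $T$, some $j\in J$ satisfies $T/n\le v_j<p^*$. By part 3, the step ends by virtual time $(1+\delta)np^*+p^*/R\le2np^*$. ∎

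At the start of an epoch, order $J$ by $(p_j-v_j)/y_j$. Throughout the epoch, the due jobs form a prefix of this order. For use in Section 2.4, also order $J$ by $\hat p_j$. Break ties by index in both orders.

Call the epoch *good* if, for every prefix of either order, its share of $S$ and its share of $J$ differ by at most $\delta/2$. For a fixed instance, this is determined as soon as $S$ is drawn. Let $\mathcal G$ be the event that all epochs are good, and let $K$ be the number of epochs.

**Lemma 2.3.** *We have $K\le n$ and $\Pr[\mathcal G]\ge1-\delta/n^2$. In a good epoch, at most $2\delta|J|$ jobs of $J$ are due at the start of any step or probe. On $\mathcal G$, we have $K=O_\delta(\log n)$, and the values of $|J|$ over all epochs sum to at most $2n/\delta$.*

*Proof.* Every epoch deletes a job, so $K\le n$. By Hoeffding's inequality, a given prefix violates the condition with probability at most $2e^{-\delta^2s/2}$, conditionally on the past. A union bound over at most $2n$ prefixes in each of at most $n$ epochs gives the probability bound.

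At the start of a step or probe, the due jobs have a share below $\delta$ of $S$. At a synchronization, they have a share of at least $\delta$. In a good epoch, their share of $J$ is therefore below $2\delta$ in the first case and at least $\delta/2$ in the second. So every good epoch deletes at least $\delta|J|/2$ jobs. ∎

### 2.2 Bounding the number of preemptions

Let $U$ be the final value of $u$, and let $F$ be the number of failed rounds. The counts below apply to every finite part of an execution, so they also prove termination.

**Lemma 2.4.** *There are at most $U+(U+1)F$ rounds. Moreover, $F\le(c-1)n$ and $\mathbb E[F]\le(c-1)H_n$.*

*Proof.* There are $U-1$ successful rounds of depth $c-1$, there are $F$ failed rounds, and one last round stops during its sweep.

Consider a successful round of depth $d<c-1$. It starts with $x<b_{d+1}$, so the latest round of depth $d+1$ failed. Charge it to that failed round. If the counter was $u'$ in the failed round, then afterwards $b_{d+1}-x\le(u')^{d+1}$. Each charged round advances $x$ by at least $(u')^d$. So each failure is charged at most $u'\le U$ times, which proves the first claim.

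Now fix a depth $d\ge1$. In a probe of this depth with target $b$, the scout is uniform in
$$A=\{j\in J:p_j>\ell_x\}.$$
The probe fails exactly if the scout has size below $\ell_b$. Let $A'$ be the corresponding set for the next probe of depth $d$, or $A'=\emptyset$ if there is none. That probe starts with $x\ge b$, so $A'\subseteq\{j\in A:p_j>\ell_b\}$.

Thus every failure decreases $|A|$. Also, in every execution, the conditional failure probability of the probe is at most
$$\frac{|A|-|A'|}{|A|}\le H_{|A|}-H_{|A'|}.$$
These bounds telescope to at most $H_n$. The expected number of failures equals the expected sum of the conditional failure probabilities. Summing over the $c-1$ depths finishes the proof. ∎

The successful rounds of depth $c-1$ advance the pointer by $\sum_{i<U}i^{c-1}\ge(U-1)^c/c$ in total. By Lemma 2.2, the pointer never exceeds $\log_{1+\delta}\eta$. Hence $U=O_\delta(L^{1/c})$ in every execution, and the expected number of rounds is $O_\delta(cL^{1/c}\log n)$.

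Apart from synchronizations, a round causes $O(ws)$ preemptions. Indeed, it has at most $2w+1$ steps, and a probe preempts only its scout. By Lemma 2.3, synchronizations cause at most $2n/\delta+n^2\cdot\delta/n^2$ preemptions in expectation. This proves the preemption bound of Theorem 2.1.

### 2.3 Competitive ratio analysis

Let $k_t=|J|$ at the start of Step$(t)$. Let $z_t$ be the number of jobs of $J$ that are due after line 1 of that step. The *virtual cost* is $V=\sum_tk_t\ell_t$, where the sum is over the steps performed.

**Claim 2.5.** $\sum_t(k_t-2z_t)\ell_t\le2\,\mathsf{opt}-\Sigma$.

*Proof.* All jobs of $J$ have the same virtual progress. In Step$(t)$, it traverses an interval of length $\ell_t/k_t$, on which $r(\theta)\ge k_t-z_t$. These intervals are disjoint, and $(k_t-z_t)^2/k_t\ge k_t-2z_t$. So the sum is at most $\int r(\theta)^2d\theta$, which equals $2\,\mathsf{opt}-\Sigma$ by (1). ∎

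**Lemma 2.6.** *On $\mathcal G$, we have $V\le2\,\mathsf{opt}-\Sigma+O(\delta)\,\mathsf{opt}$.*

*Proof.* We bound $\sum_tz_t\ell_t$. By Lemma 2.3, jobs that are already due at the start of a step contribute at most $2\delta V$.

Each job $j$ becomes due in exactly one step, which starts at some virtual time $T_j$. By Lemma 2.2, it contributes at most $\delta T_j+p^*/R$ in that step. Since $\sum_jT_j\le V$, we obtain
$$\sum_tz_t\ell_t\le3\delta V+\delta\,\mathsf{opt}.$$
Claim 2.5 now gives $(1-6\delta)V\le2\,\mathsf{opt}-\Sigma+2\delta\,\mathsf{opt}$. ∎

All unfinished jobs belong to $J$. We can therefore bound $\mathsf{alg}$ by charging each operation a *cost* of $|J|$ times its real duration. Let $h=c-1$ be the number of depths at which probes occur.

**Lemma 2.7.** *The expected total cost of the probes in good epochs is at most $h\Sigma+O(c\delta)\,\mathsf{opt}$.*

*Proof.* By Lemma 2.2, the searches for scouts never raise a job beyond $np^*/R$. Together, they take time at most $n^2p^*/R$ and cost at most $\delta p^*$.

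Now consider line 2 of a probe in a good epoch. The set $A$ of possible scouts contains every job of $J$ that is not due, so $|A|\ge(1-2\delta)|J|$. Conditionally on the history before the probe, the expected cost of line 2 is at most
$$\frac{|J|}{|A|}\sum_{j\in A}\bigl(\min\{p_j,\ell_b\}-\ell_x\bigr)\le(1+O(\delta))\int_{\ell_x}^{\ell_b}r(\theta)\,d\theta .$$
The barriers ensure that probes of the same depth have disjoint intervals $[\ell_x,\ell_b)$. So in every execution, the integrals for one depth sum to at most $\Sigma$. ∎

Suppose that in every epoch the steps, including the synchronization, take real time at most $\kappa=O(1)$ times the virtual length of the epoch. Then the steps cost at most $\kappa V$.

By Lemma 2.2, every execution ends by time $2\kappa np^*+\Sigma$, and so has objective $O(n^2p^*)$. Hence the complement of $\mathcal G$ contributes only $O(\delta)\,\mathsf{opt}$ to the expectation. Lemmas 2.6 and 2.7, together with $0\le\Sigma\le\mathsf{opt}$, give
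$$\mathbb E[\mathsf{alg}]\le\kappa(2\,\mathsf{opt}-\Sigma)+h\Sigma+O(c\delta)\,\mathsf{opt}\le\bigl(\max\{2\kappa,\,h+\kappa\}+O(c\delta)\bigr)\mathsf{opt}. \tag{2}$$

On a single machine, we can take $\kappa=1$. Indeed, each $j\in J$ enters an epoch having received at least $v_j$, and the rates sum to one. With $h=c-1$, this completes the proof of Theorem 2.1.

### 2.4 Handling overestimation

We now allow arbitrary predictions. Set $a=1$ and $\hat t_j=\lceil\log_{1+\delta}\hat p_j\rceil$. In each epoch, let $\beta$ be the $(\delta s)$-th smallest value of $\hat t_j$ among the entries of $S$. We add a barrier $b_c$, initially $-\infty$, and one rule.

> If $b_c\le x<\beta$ after the sweep, replace the rest of the round by a *guided probe*. That is, set $b_c\leftarrow\beta$ and perform Probe$(\beta)$, going only through the jobs of $J$ with $\hat t_j\ge\beta$.

The other rounds are called *ordinary*. The pointer starts at $x=-\infty$, where $\ell_x=0$ and the sweep is empty. Thus the first round is guided, and it produces a finite pointer with $\ell_x\le p^*$.

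**Theorem 2.8.** *Let $c\ge1$ and $\varepsilon\in(0,1)$. For a suitable $\delta=\Theta(\varepsilon)$, the adapted algorithm is $(1+\varepsilon)(c+1)$-competitive for arbitrary predictions. It performs $O_\varepsilon(n+cL^{1/c}\log^4n)$ preemptions.*

*Proof.* Fewer than $\delta s$ entries of $S$ have $\hat t_j<\beta$, and fewer than $\delta s$ are due. So a guided probe always finds a scout. In a good epoch, it has at least $(1-4\delta)|J|$ possible scouts. The barrier $b_c$ makes the intervals of guided probes disjoint. Hence Lemmas 2.2 and 2.3 and the analysis of Section 2.3 apply with $h=c$, and (2) gives the ratio.

Each epoch has at most one guided probe, because afterwards $b_c=\beta$. Guided probes never decrease $x$, so Lemma 2.4 applies to the ordinary rounds. It remains to bound $U$.

Let $\Delta=1+\lceil\log_{1+\delta}\eta\rceil$, so that $\ell_{\hat t_j-\Delta}\le p_j\le\ell_{\hat t_j+\Delta}$ for all $j$. After the sweep of an ordinary round, at least one of the following holds.

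- **$x<b_c$.** The scout of the latest guided probe had size at least $\ell_{b_c-\Delta}$. So $x\ge b_c-\Delta$.
- **$x\ge\beta$.** At least $\delta s$ entries of $S$ have $\hat t_j\le\beta$, and one of them is not due. For that job, $\ell_x\le v_j<p_j\le\ell_{\beta+\Delta}$. So $x<\beta+\Delta$.

In both cases, $x$ lies in one of the $K$ intervals $[\beta-\Delta,\beta+\Delta)$ given by the epochs.

Let $I=\lceil\Delta^{1/c}\rceil$. Once $u\ge I$, a successful round of depth $c-1$ advances $x$ by at least $I^{c-1}\ge\Delta/I$. At most $2I$ such rounds start in each interval, so $U\le(2K+1)I$. The total number of rounds is therefore $O(KI(F+1))$.

On $\mathcal G$, we have $K=O_\delta(\log n)$. The complement has probability at most $\delta/n^2$, and there $K(F+1)\le cn^2$. By Lemma 2.4, the expected number of rounds is $O_\delta(cL^{1/c}\log^2n)$. The preemption bound follows as in Section 2.2. ∎

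## 3 Unrelated machines

Machine $i$ now processes job $j$ at a known rate $\lambda_{ij}\ge0$. At any time, the schedule is a matching between jobs and machines. We rescale the rates, size and prediction of each job so that $\max_i\lambda_{ij}=1$. This preserves $\eta$ and ensures $\Sigma\le\mathsf{opt}$. Let $\mathcal P$ be the polytope of job rates given by fractional matchings.

### 3.1 Algorithm

At the start of each epoch, SCOUT now takes $y$ to be the PF rates, which maximize $\sum_{j\in J}\log y_j$ over $\mathcal P$. First-order optimality gives
$$\sum_{j\in J}y'_j/y_j\le|J|\qquad\text{for all }y'\in\mathcal P. \tag{3}$$
Taking $y'$ to be a unit vector shows that $y_j\ge1/n$.

Probes process one job at a time, on a fastest machine for that job. To execute steps, we use the following standard facts about the linear program of Lawler and Labetoulle [LL78] and greedy open-shop schedules.

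**Lemma 3.1.** *Let $y\in\mathcal P$ and $T>0$. Given any $k$ jobs, we can process each such job $j$ by $Ty_j$ units*

1. *in time $T$ with $O(k^2)$ preemptions, or*
2. *in time $2T$ with at most $3k$ preemptions.*

*Proof.* Consider the nonempty polytope of all $\tau\ge0$ with
$$\sum_i\lambda_{ij}\tau_{ij}=Ty_j,\qquad\sum_i\tau_{ij}\le T,\qquad\sum_j\tau_{ij}\le T,$$
where $j$ ranges over the given jobs. The entries of $\tau$ sum to at most $kT$, so at most $k$ machine constraints are tight. Hence a vertex $\tau$ has at most $3k$ nonzero entries.

For part 1, note that $\tau/T$ is a fractional bipartite matching. By Carathéodory's theorem, it is a convex combination of at most $3k+1$ matchings. Run them one after another.

For part 2, treat each nonzero $\tau_{ij}$ as an uninterrupted operation. Start an operation whenever its job and its machine are both free. Until operation $(i,j)$ ends, machine $i$ or job $j$ is busy. So it ends by time $2T$. ∎

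If a job needs less than its allotted processing, we leave the rest of its slots idle. We consider two implementations.

- The **eager** implementation raises all of $J$ in line 2 of every step, using part 1. Synchronization then takes no time.
- The **lazy** implementation raises only the sample in line 2, using part 1. It synchronizes using part 2, with $T$ equal to the virtual length of the epoch.

### 3.2 Analysis

**Theorem 3.2.** *Let $c\ge1$ and $\varepsilon\in(0,1)$. Put $c'=c$ if all predictions are underestimates, and $c'=c+1$ for arbitrary predictions. On unrelated machines, for a suitable $\delta=\Theta(\varepsilon)$:*

1. *eager SCOUT is $(1+\varepsilon)\max\{2,c'\}$-competitive with $O_\varepsilon(cL^{1/c}n^2\log^3n)$ preemptions;*
2. *lazy SCOUT is $(1+\varepsilon)\max\{6,c'+2\}$-competitive with $O_\varepsilon(n+cL^{1/c}\log^5n)$ preemptions.*

Section 2 used the single machine only in Claim 2.5 and in the execution of steps. We reprove the claim by the decomposition method of [JLM26], using the following result. Here $\mathsf{opt}(q)$ is the optimum for the size vector $q$.

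**Lemma 3.3** ([JLZ26, Theorem 1.2 and Section 4.3]). *On unrelated machines, $\mathsf{opt}$ is concave on $\mathbb R^n_{\ge0}$. Equivalently, since it is positively homogeneous, $\mathsf{opt}(q+q')\ge\mathsf{opt}(q)+\mathsf{opt}(q')$ for all $q,q'\ge0$.*

**Lemma 3.4.** *Claim 2.5 holds on unrelated machines.*

*Proof.* Fix Step$(t)$, and let $Y$ be the set of the $k_t-z_t$ jobs of $J$ that are not due after line 1. Put $q^t_j=y_j\ell_t$ for $j\in Y$, and $q^t_j=0$ otherwise.

Consider any schedule for $q^t$. For $j\in Y$, let $f_j(\tau)$ be the fraction of $j$ processed by time $\tau$. Then
$$C_j=\int_0^\infty(1-f_j(\tau))\,d\tau+\int_0^{C_j}f_j(\tau)\,d\tau .$$
Since no rate exceeds $1$, the second integral is at least $q^t_j/2$. By (3), we have $\sum_{j\in Y}f_j(\tau)\le k_t\tau/\ell_t$. So the first integrals sum to at least
$$\int_0^\infty\max\{0,\,|Y|-k_t\tau/\ell_t\}\,d\tau=\frac{|Y|^2\ell_t}{2k_t}\ge\frac{(k_t-2z_t)\ell_t}2 .$$
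Therefore $2\,\mathsf{opt}(q^t)\ge(k_t-2z_t)\ell_t+\|q^t\|_1$.

A job contributes to $q^t$ only while its virtual progress stays below its size. So the remainder $q=p-\sum_tq^t$ is nonnegative, and $2\,\mathsf{opt}(q)\ge\|q\|_1$. Adding these inequalities and applying Lemma 3.3 gives
$$2\,\mathsf{opt}(p)\ge\sum_t(k_t-2z_t)\ell_t+\Sigma. \qquad ∎$$

*Proof of Theorem 3.2.* By Lemma 3.4, inequality (2) holds with $h=c'-1$. By Lemma 3.1, the eager implementation has $\kappa=1$ and the lazy one has $\kappa=3$. This gives the ratios.

The expected number of rounds is $O_\delta(cL^{1/c}\log^2n)$, so the expected number of steps is $O_\delta(cL^{1/c}\log^3n)$. Line 2 of a step causes $O(n^2)$ preemptions in the eager implementation and $O(s^2)$ in the lazy one. A lazy synchronization causes at most $3|J|$ preemptions. By Lemma 2.3, these sum to $O_\delta(n)$ in expectation. ∎

## 4 Conclusions

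For every non-integer competitive ratio above $2$, we determined the exponent with which the number of preemptions must grow in the logarithm of the prediction error. The exponent improves at each integer ratio, and overestimation shifts these thresholds by one. When $L$ is polynomial in $n$, a constant ratio needs only $O(n)$ preemptions. In particular, for sizes of polynomial bit length, no predictions are needed.

Our guarantees hold in expectation, and an individual probe can be expensive. Several questions remain open: the behavior at integer ratios, the polylogarithmic factors, and the trade-off with weights or release dates. We also do not know whether the ratio of the eager implementation can be combined with the preemption bound of the lazy one.

## References

- [BIL26] M. Blue, S. Im, A. Lindermayr. Learning-augmented online scheduling with parsimonious preemption. arXiv:2605.23255, 2026.
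- [BP26] Z. Benomar, V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.
- [ECBD03] J. Edmonds, D. Chinn, T. Brecht, X. Deng. Non-clairvoyant multiprocessor scheduling of jobs with changing execution characteristics. *J. Scheduling* 6, 2003.
- [EEI64] W. Eastman, S. Even, I. Isaacs. Bounds for the optimal scheduling of $n$ jobs on $m$ processors. *Management Science* 11, 1964.
- [IKM18] S. Im, J. Kulkarni, K. Munagala. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. *J. ACM* 65, 2018.
- [IKQP23] S. Im, R. Kumar, M. Montazer Qaem, M. Purohit. Non-clairvoyant scheduling with predictions. *ACM Trans. Parallel Comput.* 10, 2023.
- [JKSW26] S. Jäger, M. Klimm, M. Schicker, P. Warode. Non-clairvoyant scheduling with lossy preemption. arXiv:2612.06462, 2026.
- [JLM26] S. Jäger, A. Lindermayr, N. Megow. The power of proportional fairness for nonclairvoyant polytope scheduling. *SIAM J. Comput.* 55, 2026.
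- [JLZ26] S. Jäger, A. Lindermayr, B. Zondervan. Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545, 2026.
- [JSSW22] S. Jäger, G. Sagnol, D. Schmidt genannt Waldschmidt, P. Warode. Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. arXiv:2211.02044, 2022.
- [LL78] E. Lawler, J. Labetoulle. On preemptive scheduling of unrelated parallel processors by linear programming. *J. ACM* 25, 1978.
- [McN59] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science* 6, 1959.
- [MPT94] R. Motwani, S. Phillips, E. Torng. Nonclairvoyant scheduling. *Theoret. Comput. Sci.* 130, 1994.
- [PSK18] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.
- [Shn78] B. Shneiderman. Jump searching: A fast sequential search technique. *Commun. ACM* 21, 1978.

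## A Lower bounds

All bounds in this appendix are for randomized algorithms on a single machine.

### A.1 General lower bound

Fix integers $n\ge n_1>\dots>n_{c+1}=1$, integers $g_1,\dots,g_c\ge2$, and a number $M\ge2$. Let $P=n^2M^{g_1\cdots g_c}$, and fix any predictions. Call an instance *admissible* if jobs $1,\dots,n_1$ have sizes in $[1,P]$ and all other jobs have size $1$.

**Lemma A.1.** *Suppose an algorithm is $\rho$-competitive and performs at most $B$ preemptions on every admissible instance. Suppose it performs at most $B_1$ preemptions on the admissible instance in which jobs $1,\dots,n_1$ all have size $P$. Put $B_i=B$ for $i\ge2$. Then*
$$\rho\Bigl(1+\frac{2n_1^2}M\Bigr)\ge1+\sum_{i=1}^c\Bigl(1-\frac{n_{i+1}}{n_i}\Bigr)\Bigl(1-\frac{B_i}{g_i-1}\Bigr).$$

*Proof.* We construct a random admissible instance. Let $X(t)=n^2M^t$ and $W_i=g_{i+1}\cdots g_c$, so that $W_c=1$. Draw independent uniform $\sigma_i\in\{1,\dots,g_i-1\}$, and set
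$$x_0=0,\qquad x_i=x_{i-1}+\sigma_iW_i\quad(1\le i\le c),\qquad x_{c+1}=x_c+1 .$$
Since $x_i+W_i\le x_{i-1}+W_{i-1}$, we have $x_i<x_{c+1}\le x_i+W_i\le W_0$ for all $i\le c$.

Independently, draw a uniformly random chain
$$\{1,\dots,n_1\}=N_1\supset N_2\supset\dots\supset N_{c+1}=\{j^*\},\qquad|N_i|=n_i .$$
The jobs of $N_i\setminus N_{i+1}$ get size $X(x_i)$, and $j^*$ gets size $p^*=X(x_{c+1})$.

Under Shortest Job First, processing the unit jobs contributes at most $n^2\le p^*/M$ to the objective. Each job of $N_1\setminus\{j^*\}$ has size at most $p^*/M$ and delays at most $n_1$ jobs. Hence
$$\mathsf{opt}\le(1+2n_1^2/M)\,p^*. \tag{4}$$

Fix $i\le c$. Condition on the algorithm's random bits, on $N_1,\dots,N_i$, and on $\sigma_1,\dots,\sigma_{i-1}$. Put $\theta_\sigma=X(x_{i-1}+\sigma W_i)$ for $1\le\sigma\le g_i$. In the *reference instance*, all jobs of $N_i$ have size $\theta_{g_i}\le P$. The other jobs have their true sizes, which are already determined and are smaller than $\theta_1$. This instance is admissible, and for $i=1$ it is the instance defining $B_1$.

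For $\sigma<g_i$, let $j_\sigma\in N_i$ be the first job to receive $\theta_\sigma$ units of processing in the algorithm's schedule for the reference instance. Call $\sigma$ *exposed* if $j_\sigma$ then continues without interruption until it has received $\theta_{\sigma+1}$.

A value $\sigma$ that is not exposed accounts for a preemption of a job whose progress lies in $[\theta_\sigma,\theta_{\sigma+1})$. These intervals are disjoint. Averaging over the conditioning, $\sigma_i$ is therefore exposed with probability at least $1-B_i/(g_i-1)$. Given the conditioning and $\sigma_i$, the job $j^*$ is uniform in $N_i$. So
$$\Pr[\sigma_i\text{ is exposed and }j^*=j_{\sigma_i}]\ge\frac1{n_i}\Bigl(1-\frac{B_i}{g_i-1}\Bigr).$$

Suppose this event occurs. All jobs of $N_i$ have true size at least $\theta_{\sigma_i}$, and $\theta_{\sigma_i}<p^*\le\theta_{\sigma_i+1}$. So the true schedule agrees with the reference schedule until $j^*$ completes, and no other job of $N_i$ completes earlier. In particular, each of the $n_i-n_{i+1}$ jobs of $N_i\setminus N_{i+1}$ has completion time at least $p^*$.

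The sets $N_i\setminus N_{i+1}$ are disjoint, and $C_{j^*}\ge p^*$ always holds. Thus $\mathbb E[\mathsf{alg}/p^*]$ is at least the right-hand side of the claimed inequality. By (4) and competitiveness on each instance, it is at most the left-hand side. ∎

### A.2 Trade-off lower bounds

The hidden constants in this subsection depend only on $c$ and $\rho$.

**Theorem A.2.** *Let $c\ge1$ be an integer, let $1\le\rho<c+1$, and let $n$ and $\eta$ be sufficiently large in terms of $c$ and $\rho$. Suppose an algorithm is $\rho$-competitive and performs at most $B$ preemptions on every $n$-job instance with $\hat p_j=1\le p_j\le\eta$. Then $B=\Omega(n+L^{1/c})$.*

*Proof.* We first show that $B=\Omega(n)$. Let $q=1/(36\rho)$, and assume $n\ge1/q$ and $\eta\ge1/q^2$. Independently, make each job *long*, of size $\eta$, with probability $q$. The other jobs have size $1$. Then
$$\mathbb E[\mathsf{opt}]\le n^2+\eta(q^2n^2+qn)\le3\eta q^2n^2 .$$

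List the jobs in the order in which they reach one unit of processing. Nothing is learned about a job's size before that moment. So each position of the list holds a long job with probability $q$.

Consider a long job among the first $\lfloor n/2\rfloor\ge n/3$ positions. If it is never preempted, it delays each of the last $\lceil n/2\rceil$ jobs by $\eta$. Hence
$$\frac{n\eta}2\Bigl(\frac{qn}3-B\Bigr)\le\mathbb E[\mathsf{alg}]\le3\rho\,\eta q^2n^2,$$
which gives $B\ge qn/6$.

Next, choose an integer $k\ge2$ with $\rho(1+1/k)<1+c(1-1/k)^2$. Put $B_i=B$ for all $i$, and set
$$n_i=k^{c+1-i},\qquad M=2kn_1^2,\qquad g_i=\lceil kB_i\rceil+2. \tag{5}$$
If $P\le\eta$, then Lemma A.1 applies and contradicts the choice of $k$. So $\eta<P$, and $L=O(\log n+(1+B)^c)$. Since $B=\Omega(n)$, this gives $L=O(B^c)$. ∎

**Theorem A.3.** *Let $c\ge1$ be an integer, let $1\le\rho<c+2$, and let $n$ be sufficiently large in terms of $c$ and $\rho$. Suppose an algorithm is $\rho$-competitive for arbitrary predictions. Suppose that, for every $\eta\ge1$, it performs at most $B(\eta)<\infty$ preemptions on $n$-job instances with error at most $\eta$. Then*
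$$L=O\bigl(\log n+(1+B(1))(1+B(\eta))^c\bigr).$$
*In particular, for fixed $n$, the bound $B(\eta)$ grows at least proportionally to $L^{1/c}$.*

*Proof.* Choose $k$ and the parameters (5) with $c+1$ in place of $c$. Use $B_1=B(1)$, and $B_i=B(\eta)$ for $i\ge2$. Predict size $P$ for jobs $1,\dots,n_1$ and size $1$ for the others.

The instance defining $B_1$ is then predicted exactly, and every admissible instance has error at most $P$. As before, Lemma A.1 forces $\eta<P$. Taking logarithms gives the claim. ∎

## B Preemption bounds independent of the job sizes

**Theorem B.1.** *Consider the model without predictions.*

1. *On a single machine, there is an $H_n$-competitive algorithm with fewer than $n$ preemptions. No algorithm whose number of preemptions is bounded by a function of $n$ has a smaller ratio.*
2. *On $m\ge2$ identical machines, there is a $6$-competitive algorithm with fewer than $2n$ preemptions.*

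*Proof.* For the lower bound, apply Lemma A.1 with $c=n-1$ and $n_i=n+1-i$. Letting $M$ and all $g_i$ tend to infinity gives $\rho\ge H_n$.

Both algorithms use random pivots, as in quickselect. For the analysis, number the jobs so that $p_1\ge\dots\ge p_n$.

**Single machine.** In each round, order the unfinished jobs uniformly at random. Run the first job, the *pivot*, to completion, and let $\pi$ be its size. Then raise the other jobs to $\pi$ in the chosen order. After the round, the unfinished jobs are exactly those larger than $\pi$.

Consider the first round whose pivot lies in $\{1,\dots,j\}$. If $j$ is unfinished at its start, then so are $1,\dots,j$. In that case, the pivot is uniform among them, and $j$ completes in this round. Hence $j$ is a pivot with probability at most $1/j$. Its round then has at most $j-1$ preemptions, so the expected total is below $n$.

Let $Z(\theta)$ count the pairs $(i,j)$ such that job $i$ has received more than $\theta$ units by time $C_j$. Then $\mathsf{alg}=\int Z(\theta)\,d\theta$. Fix $\theta$ with $r=r(\theta)\ge1$. The *crossing round* is the first round with $\pi>\theta$. Before it, no job has received more than $\theta$.

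A job $j>r$ is unfinished at the start of the crossing round with probability at most $r/j$. In that case, it is preceded in the round by the pivot and, in expectation, by half of the other jobs among $1,\dots,r$. The pairs with $j\le r$ number at most $1+r(r-1)$, since the pivot completes first. Thus
$$\mathbb E[Z(\theta)]\le\frac{r+1}2\sum_{j>r}\frac rj+1+r(r-1)\le H_n\,\frac{r(r+1)}2 .$$
The last step uses $1+r(r-1)\le H_r\,r(r+1)/2$. This can be checked directly for $r\le3$, and it follows from $H_r>2$ for $r\ge4$. By (1), the algorithm is $H_n$-competitive.

**Identical machines.** At the start of a round, all unfinished jobs have the same progress $\pi'$. If only one job remains, complete it. Otherwise, run a uniformly random pair of unfinished jobs on two machines until one of them completes, with size $\pi$. Then raise the other jobs to $\pi$ by list scheduling. The round lasts at most
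$$\int_{\pi'}^{\pi}\bigl(2+r(\theta)/m\bigr)\,d\theta .$$

Call the member of the pair with the larger index the pivot. Argue as above with the first pair contained in $\{1,\dots,j\}$. Job $j$ is a pivot with probability at most $2/j$, which gives fewer than $2n$ preemptions.

Similarly, a job $j>r$ is unfinished at the start of the crossing round with probability at most $\frac{r(r-1)}{j(j-1)}$. These probabilities sum to at most $r$. So the crossing round starts with at most $2r$ unfinished jobs in expectation, and
$$\mathbb E[\mathsf{alg}]\le\int_0^\infty2r\Bigl(2+\frac rm\Bigr)d\theta=2\Sigma+4\int_0^\infty\Bigl(\frac{r^2}{2m}+\frac r2\Bigr)d\theta\le6\,\mathsf{opt}.$$
The last integral is at most $\mathsf{opt}$ by the bound of Eastman, Even and Isaacs [EEI64]. That bound applies here because preemption does not reduce the optimum on identical machines [McN59]. ∎
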